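\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title{Storing the Internal Model in the Formation:\\ Controller-Order Bounds for Planar Label-Free Target Fencing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the number of controller states that each of $n$ planar second-order agents needs to fence a moving target in a label-free rigid formation. The target is generated by a known, observable, neutrally stable exosystem of order $q$ with a known amplitude bound. The controllers are locally Lipschitz, start from a common state, may depend on $n$, and do not communicate. They must keep the closed loop bounded and away from collisions. Internal-model designs use $q$ states per agent. We show that the formation can hold this information instead. If the agents share a clock and their sensing range exceeds $n-1$ safe distances, then the least order giving convergence from every collision-free initial state lies between $q-2n-4$ and $\max\{0,q-2n+2\}$. In particular, $n\ge q/2+1$ such agents need no controller state. Without the clock, the least order for such a team lies between $\ell-4$ and $\ell+1$, where $\ell$ is the number of rationally independent target frequencies. The saving disappears if convergence must be uniform on compact sets of initial states. Then, with a clock, the least order lies between $q-7$ and $q$ for every $n$ and every sensing range.
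\end{abstract}

\section{Introduction}

A recurring promise of multi-agent systems (MASs) is that many simple agents can do the work of a sophisticated one. Target fencing is a natural test of this promise. The agents must bring a moving target into their convex hull, match its velocity and avoid one another, all from local measurements.

Early surrounding controllers steer the agents to a prescribed pattern around the target \cite{CRC}. Label-free controllers assign no positions and let the formation emerge from attraction and repulsion. They were developed for a stationary target in \cite{Chen} and for a target of constant velocity in \cite{Kou}. Hu, Zhang and Shi \cite{HZS} regarded an oscillating target as an exosystem and proposed a label-free controller with an internal model. Subsequent designs equip the agents with a velocity estimator \cite{HZW} or a finite-time motion estimator \cite{LCSS}.

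The cost of the internal model is memory. The problem in \cite{HZS} is posed for a static law, whereas the controller proposed there has four states per agent, as many as the exosystem. A general exosystem is left as future work. For an exosystem of order $q$, an internal model or a linear observer costs about $q$ states in every agent, however large the team is. This agrees with the internal model principle for linear and nonlinear regulators \cite{FW,BI} and for linear synchronization \cite{WSA}. Internal-model order has also been studied recently as a per-agent resource of a swarm \cite{KF}. Exact differentiators \cite{Levant} avoid the cost, but they are not Lipschitz.

Label-free fencing, however, has a freedom that classical regulation lacks: the final offsets between the agents and the target are not specified. They may depend on the motion of the target, and each agent can sense those of its neighbors. It is therefore natural to ask how far this freedom can reduce the order of a Lipschitz controller. We know of no earlier lower bound for this problem, and of no design whose order decreases with the number $n$ of agents. For the bounded targets and the controllers specified in Section~2, our contributions are as follows.

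\begin{enumerate}
\item For a sensing range exceeding $n-1$ safe distances, we construct a smooth time-varying controller of order $\max\{0,q-2n+2\}$ that fences from every collision-free initial state. No controller has order below $q-2n-4$. Thus each additional agent replaces two states in every controller. With prescribed offsets, at least $q-4$ states are necessary.
\item For the same range and $n\ge q/2+1$, the least order of a time-invariant controller lies between $\ell-4$ and $\ell+1$, where $\ell$ is the number of rationally independent frequencies. Two states then suffice for a periodic target.
\item If convergence must be uniform on compact sets of initial states, then at least $q-7$ states are necessary, for every $n$ and every sensing range. Under this requirement, the order of an internal model can be improved by at most seven.
\end{enumerate}

The idea that memoryless robots can store numbers in their relative positions comes from distributed computing. The closest work we know is the TuringMobile \cite{Turing}, whose robots start in a special arrangement and execute discrete look--compute--move cycles. The difficulty here is that a smooth law must write an unknown state into a formation of inertial agents that start anywhere. We encode the state in the residual forces of the formation, in the manner of a Reed--Solomon code \cite{RS}, and update it by a gradient estimator of the kind used in adaptive control \cite{SB}. For the third contribution, we adapt an idea of Bestvina, Kapovich and Kleiner \cite{BKK}, who applied van Kampen's embedding obstruction to discrete groups and their extensions, which include the pure braid groups. The version that we need is derived directly from the Borsuk--Ulam theorem.

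Section~2 states the problem, Section~3 gives the controller and proves the bounds, Section~4 evaluates them on examples, and Section~5 concludes.

We identify $\R^2$ with $\C$. The symbol $\|\cdot\|$ denotes the Euclidean norm or its induced norm, $B^q$ is the closed unit ball of $\R^q$, and $s_+=\max\{s,0\}$.

\section{Problem Formulation}

Consider $n\ge2$ agents with dynamics
\begin{equation}\label{agents}
\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad x_i,v_i,u_i\in\R^2 .
\end{equation}
Fix a safe distance $r>0$ and a sensing range $R\in(r,\infty]$. The collision-free set and the neighborhood of agent $i$ are
\[
\mathcal X=\{x\in\R^{2n}:\|x_i-x_j\|>r\ \ \forall i\ne j\},\qquad
\mathcal N_i=\{j\ne i:\|x_i-x_j\|\le R\}.
\]
Discs of radius $r/2$ around the agents are disjoint, so a comparison of areas gives
\begin{equation}\label{nu}
1+|\mathcal N_i|\le\nu:=\min\{n,(2R/r+1)^2\}.
\end{equation}

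The position $x_d$ and the velocity $v_d=\dot x_d$ of the target are generated by
\begin{equation}\label{target}
\dot\sigma=S\sigma,\qquad x_d=C\sigma,\qquad \sigma(0)=\theta\in B^q ,
\end{equation}
where $S$ is skew-symmetric and $(C,S)$ is observable. The matrices are known and $\theta$ is unknown. Every observable neutrally stable exosystem with a known bound on its initial state takes this form after a change of coordinates. The oscillating target $\ddot x_d=s_1x_d$, $s_1<0$, of \cite{HZS} has $q=4$. Unbounded targets, such as those of nonzero constant velocity, are not considered.

Put $\Phi(t)=C\exp(St)$, so that $x_d=\Phi\theta$. Since $\exp(St)$ is orthogonal, observability gives $\mu>0$ such that
\begin{equation}\label{PE}
\int_T^{T+1}\|\Phi(t)a\|^2dt\ge\mu\|a\|^2\qquad\forall T\in\R,\ a\in\R^q .
\end{equation}
Let $\ell$ be the dimension over $\mathbb Q$ of the span of the imaginary parts of the eigenvalues of $S$. By Kronecker's theorem, the closure $G$ of $\{\exp(St):t\ge0\}$ is a torus of dimension $\ell$.

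A \emph{controller of order $k$} is a law, identical for all agents, of the form
\begin{equation}\label{class}
\begin{aligned}
u_i&=f(t,z_i,x_i,v_i,x_d,\{x_j\}_{j\in\mathcal N_i}),\\
\dot z_i&=g(t,z_i,x_i,v_i,x_d,\{x_j\}_{j\in\mathcal N_i}),\qquad z_i(0)=0\in\R^k .
\end{aligned}
\end{equation}
The neighbors enter as an unordered set, so the law is label-free. It may be designed from $n,r,R,S,C$. Regarded as functions of $(t,z_i,x,v_i,x_d)$ with $x\in\mathcal X$, the maps $f$ and $g$ must be continuous. They must also be Lipschitz on each compact set of $(z_i,x,v_i,x_d)$, with a constant independent of $t$. Dependence on $t$ represents a common clock, and a controller without it is \emph{time-invariant}.

\begin{definition}[Label-free rigid-formation fencing]\label{def1}
A controller \emph{fences} the target if, for all $x(0)\in\mathcal X$, $v(0)\in\R^{2n}$ and $\theta\in B^q$, the solution exists for all $t\ge0$ and
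\begin{enumerate}
\item[1)] the distance from $x_d(t)$ to the convex hull of $x_1(t),\dots,x_n(t)$ tends to zero;
\item[2)] $v_i(t)-v_d(t)\to0$ for every $i$;
\item[3)] $(x,v,z_1,\dots,z_n)$ stays in a compact subset of $\Omega:=\mathcal X\times\R^{2n}\times\R^{nk}$.
\end{enumerate}
It \emph{fences uniformly} if, in addition, as $(x(0),v(0),\theta)$ ranges over any compact subset of $\mathcal X\times\R^{2n}\times B^q$, the limits in 1) and 2) are uniform and one compact set serves in 3).
\end{definition}

Claims 1) and 2) are those of \cite{HZS}, where Claim 2) is the meaning of rigid formation. Claim 3) strengthens collision avoidance by asking for bounded signals and a positive clearance. Uniform fencing means that a settling time can be guaranteed for a whole compact set of initial states.

\medskip\noindent\textbf{Problem 1.} Find the least order $k_{\rm f}$ of a fencing controller, the least order $k_{\rm ti}$ of a time-invariant fencing controller, and the least order $k_{\rm u}$ of a uniformly fencing controller.

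\section{Main Results}

Define the offsets, the center, the center error and the shape by
\[
e_i=x_i-x_d,\qquad \bar x=\frac1n\sum_ix_i,\qquad \bar e=\bar x-x_d,\qquad \xi_i=x_i-\bar x .
\]
Choose $R_0\in(r,R)$ and a smooth $\alpha:(r,\infty)\to[0,\infty)$ that equals $1/(s-r)$ near $r$ and vanishes on $[R_0,\infty)$. As in \cite{Chen,HZS}, the repulsion and its potential are
\[
\eta_i=\sum_{j\in\mathcal N_i}\alpha(\|x_i-x_j\|)\frac{x_i-x_j}{\|x_i-x_j\|},\qquad
U(\xi)=\sum_{i<j}\int_{\|\xi_i-\xi_j\|}^\infty\alpha(s)\,ds .
\]

For the construction, let $k=(q-2n+2)_+$. Let $\mathcal E$ be the Euclidean space of all $y=(\xi,z)\in\C^n\times\R^k$ with $\sum_i\xi_i=0$. Derivatives in $y$ are taken within $\mathcal E$, and the subscripts $\xi$, $z$ and $i$ select components of a vector in $\mathcal E$. Set
\begin{gather*}
\mathcal D=\{y\in\mathcal E:\xi\in\mathcal X\},\qquad
\mathcal D_0=\{y\in\mathcal D:\|\xi_i-\xi_j\|<R\ \ \forall i,j\},\\
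W(y)=\tfrac12\|y\|^2+U(\xi),\qquad \nabla W=(\xi-\eta,z).
\end{gather*}
The sublevel sets of $W$ are compact subsets of $\mathcal D$. Denote the set of critical points of $W$ by $\Sigma$. Let $\Psi(y)\in\R^q$ consist of the first $q$ real coordinates of
\[
\Big(\sum_i\xi_i^2,\ \sum_i\xi_i^3,\ \dots,\ \sum_i\xi_i^n,\ z\Big)\in\C^{n-1}\times\R^k ,
\]
where the powers are complex. Put $Q=(D\Psi)\T:\R^q\to\mathcal E$ and $Q^+=(Q\T Q)^{-1}Q\T$.

Take smooth, permutation-invariant functions $\chi,\psi,\zeta:\mathcal D\to[0,1]$ with compact supports in $\mathcal D_0$, such that $\chi=1$ near $\Sigma$, $\psi=1$ near $\supp\chi$, and $\zeta=1$ near $\supp\psi$. Lemma~\ref{wellposed} shows that these functions and $Q^+$ exist. For gains $\kappa,\delta,\gamma>0$, define
\begin{equation}\label{pieces}
\hat\theta=\frac1\delta Q^+\nabla W,\qquad
Y=\delta\chi\big[Q\hat\theta-\kappa(\Phi Q^+)\T(\Phi\hat\theta-x_d)\big],\qquad
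u_{\rm ff}=\chi(\ddot\Phi+\dot\Phi)\hat\theta .
\end{equation}
The proposed controller is
\begin{equation}\label{ctrl}
\begin{aligned}
u_i&=-v_i+\gamma(x_d-x_i+\eta_i+Y_i)+u_{\rm ff},\\
\dot z_i&=\gamma(-z_i+Y_z),
\end{aligned}
\end{equation}
where agent $i$ evaluates $Y$ and $u_{\rm ff}$ at $y=(\xi,z_i)$.

\begin{remark}
The law \eqref{ctrl} belongs to the class \eqref{class}. An agent with fewer than $n-1$ neighbors knows that $y\notin\mathcal D_0$, and hence that $Y=0$ and $u_{\rm ff}=0$. An agent with $n-1$ neighbors can compute $\xi$ up to a renumbering of the other agents. This renumbering does not affect $Y_i$, $Y_z$ or $u_{\rm ff}$, because $W$, $\Psi$ and $\chi$ are permutation-invariant. Finally, the law is smooth, and time enters only through the bounded matrix $\exp(St)$.
\end{remark}

\begin{remark}
The design drives the formation toward $\nabla W=\delta Q\theta$. For $k=0$, this means that the complex conjugates of the residual forces $\xi_i-\eta_i$ are the values at $\xi_1,\dots,\xi_n$ of one polynomial of degree less than $n$. Its nonconstant coefficients encode $\theta$. The agents recover them by interpolation, and collision avoidance keeps the nodes distinct.
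\end{remark}

For the analysis, introduce the tilted potential and two associated fields,
\[
W_\theta=W-\delta\psi\,\theta\T\Psi,\qquad h=\nabla W_\theta,\qquad Z=\zeta h_\xi .
\]
The construction uses the two conditions below. The lower bounds use neither.

\begin{itemize}
\item[\textbf{C1}:] $R>(n-1)r$, and $R_0$ is chosen so that $(n-1)R_0<R$.
\item[\textbf{C2}:] The gains satisfy
\[
\kappa\|C\|^2\|Q^+\|^2\le1\ \text{ on }\supp\chi,\qquad
\delta\|D(\psi\Psi)\|\le\tfrac14\|\nabla W\|\ \text{ on }\{\chi<1\},
\]
and $\gamma\|DZ\|\le\frac18$ on $\mathcal D$ for all $\theta\in B^q$.
\end{itemize}

Two topological facts will be needed. Let $\mathcal F_n\subset\C^n$ be the space of $n$-tuples of distinct points.

\begin{lemma}[Borsuk--Ulam \cite{Mat}]\label{BU}
Let $B\subset\R^{m+1}$ be a compact convex set with nonempty interior and $B=-B$. Every continuous map $\partial B\to\R^{m'}$ with $m'\le m$ takes the same value at some pair of opposite points.
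\end{lemma}

\begin{lemma}[Fadell--Neuwirth \cite{FN}]\label{FNlem}
The map $\mathcal F_{n+1}\to\mathcal F_n$ that forgets the last point is a locally trivial bundle whose fiber is the plane with $n$ points removed.
\end{lemma}

It follows by induction from $\mathcal F_1=\R^2$ that the universal cover of $\mathcal F_n$ is homeomorphic to $\R^{2n}$. Indeed, the pullback of the bundle to the contractible cover $\R^{2n}$ is trivial. Thus $\mathcal F_{n+1}$ is covered by the product of $\R^{2n}$ and a punctured plane, and hence by $\R^{2n+2}$.

The proof has three steps: convergence under \eqref{ctrl}, lower bounds from dimension, and bounds for uniform fencing. Step 1 consists of the next two lemmas.

\begin{lemma}\label{wellposed}
Under C1, the set $\Sigma$ is a compact subset of $\mathcal D_0$, and $Q(y)$ is injective for every $y\in\mathcal D$. The functions $\chi,\psi,\zeta$ exist, and the gains can be chosen to satisfy C2.
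\end{lemma}

\begin{proof}
At a critical point, $z=0$ and $\xi_i=\eta_i$ for all $i$. Join two agents when their distance is less than $R_0$. The repulsive forces cancel within each connected component, so each component has center $0$. A component of $m$ agents has diameter at most $(m-1)R_0$, and therefore lies within $(m-1)R_0$ of the origin. Hence any two agents, whether in the same component or not, are at distance at most $(n-1)R_0<R$. Moreover,
\[
\sum_{i<j}\alpha(\|\xi_i-\xi_j\|)\|\xi_i-\xi_j\|=\sum_i\xi_i\T\eta_i=\|\xi\|^2
\]
is bounded on $\Sigma$, which keeps all distances away from $r$. So $\Sigma$ is compact in $\mathcal D_0$. The functions $\chi,\psi,\zeta$ are obtained successively by averaging smooth cutoffs over permutations.

Let $p_m=\sum_i\xi_i^m$. The complex Jacobian $(m\xi_i^{m-1})_{m,i}$ of $(p_1,\dots,p_n)$ is a Vandermonde matrix with rescaled rows, so it is invertible at distinct points. Therefore $D(p_2,\dots,p_n)$ maps the hyperplane $\{p_1=0\}$ onto $\C^{n-1}$. Thus $D\Psi$ is surjective and $Q$ is injective.

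By compactness, $\kappa$ can be chosen. The set $\supp\psi\cap\overline{\{\chi<1\}}$ is compact and misses $\Sigma$, so $\|\nabla W\|$ has a positive lower bound on it, and $\delta$ can be chosen. Finally, $Z$ is smooth, supported in $\supp\zeta$ and affine in $\theta$, so $\gamma$ can be chosen.
\end{proof}

\begin{lemma}\label{upper}
Under C1 and C2, the controller \eqref{ctrl} fences the target, and $\bar x(t)-x_d(t)\to0$.
\end{lemma}

\begin{proof}
All $z_i$ solve the same initial value problem, so they have a common value $z$. Put $X=-\nabla W+Y$. Since $\sum_i\eta_i=\sum_iY_i=0$, the closed loop splits into
\begin{gather}
\ddot\xi+\dot\xi=\gamma X_\xi,\qquad \dot z=\gamma X_z,\label{shape}\\
\ddot{\bar e}+\dot{\bar e}+\gamma\bar e=(\ddot\Phi+\dot\Phi)(\chi\hat\theta-\theta).\label{center}
\end{gather}

We first show that $X$ is a descent field for $W_\theta$, although the agents do not know $\theta$. On $\supp\chi$ we have $h=\nabla W-\delta Q\theta$, and hence
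\begin{equation}\label{decode}
Q^+h=\delta(\hat\theta-\theta),\qquad (I-QQ^+)h=\nabla W-\delta Q\hat\theta .
\end{equation}
Define $M=I-QQ^++\kappa(\Phi Q^+)\T\Phi Q^+$. Here $I-QQ^+$ is the orthogonal projection onto $\ker Q^+$, so C2 gives $0\preceq M\preceq I$ on $\supp\chi$. From \eqref{pieces}, \eqref{decode} and $x_d=\Phi\theta$, we obtain $Y=\chi(\nabla W-Mh)$. That is,
\[
X=-(1-\chi)\nabla W-\chi Mh .
\]
Let $P=(1-\chi)\|\nabla W\|^2+\chi h\T Mh\ge0$. Then
\begin{equation}\label{descent}
\|X\|^2\le P,\qquad h\T X\le-\tfrac34P .
\end{equation}
The first inequality follows from convexity and $M^2\preceq M$. The second holds because $\|h-\nabla W\|\le\frac14\|\nabla W\|$ wherever $\chi<1$.

Next, consider the Lyapunov function
\[
V=\tfrac12\|\dot\xi\|^2+\gamma W_\theta(y)+\gamma\dot\xi\T Z(y).
\]
Wherever $\zeta<1$, we have $X=-\nabla W=-h$. Thus $(1-\zeta)h=-(1-\zeta)X$ everywhere, and along \eqref{shape},
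\begin{align*}
\dot V&=-\|\dot\xi\|^2+\gamma\dot\xi\T\big(X_\xi+(1-\zeta)h_\xi\big)+\gamma^2\zeta h_\xi\T X_\xi+\gamma^2h_z\T X_z+\gamma\dot\xi\T\dot Z\\
&=-\|\dot\xi\|^2+\gamma\zeta\dot\xi\T X_\xi+\gamma^2\zeta h\T X-(1-\zeta)\|\dot z\|^2+\gamma\dot\xi\T\dot Z .
\end{align*}
By \eqref{descent} and C2,
\begin{gather*}
\gamma\zeta\dot\xi\T X_\xi\le\tfrac12\|\dot\xi\|^2+\tfrac12\gamma^2\zeta P,\qquad
\gamma\dot\xi\T\dot Z\le\tfrac18\big(\|\dot\xi\|^2+\|\dot z\|^2\big),\\
\|\dot z\|^2\le\gamma^2\zeta P+(1-\zeta)\|\dot z\|^2 .
\end{gather*}
Together with $h\T X\le-\frac34P$, these estimates give
\begin{equation}\label{Vdot}
\dot V\le-\tfrac18\big(\|\dot\xi\|^2+\gamma^2\zeta P+(1-\zeta)\|\dot z\|^2\big)\le-\tfrac18\|\dot y\|^2 .
\end{equation}
The functions $Z$ and $W_\theta-W$ are bounded. Hence $\dot\xi$ is bounded and $y$ stays in a compact subset of $\mathcal D$. Equation \eqref{center} is an exponentially stable linear system with bounded input. So the solution exists for all time and satisfies Claim 3).

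By \eqref{Vdot}, the functions $\|\dot y\|^2$ and $\zeta P$ are integrable on $[0,\infty)$. Their time derivatives are bounded, so both tend to zero by Barbalat's lemma \cite{Khalil}. The third derivative of $\xi$ is bounded, so the same lemma gives $\ddot\xi\to0$. Then \eqref{shape} yields $X\to0$, and therefore
\[
P=\zeta P+(1-\zeta)\|X\|^2\to0 .
\]
On the other hand, \eqref{decode} implies
\[
P\ge(1-\chi)\|\nabla W\|^2+\kappa\delta^2\chi\|\Phi(t)(\hat\theta-\theta)\|^2 .
\]
Suppose that $y(t_j)\to y^\infty$ with $t_j\to\infty$. Since $\dot y\to0$, we have $y(t_j+s)\to y^\infty$ uniformly for $s\in[0,1]$. Integrating the last inequality over $[t_j,t_j+1]$ and using \eqref{PE}, we find
\[
(1-\chi)\|\nabla W\|^2+\kappa\delta^2\mu\chi\|\hat\theta-\theta\|^2=0\quad\text{at }y^\infty .
\]
As $\nabla W\ne0$ wherever $\chi<1$, it follows that $\chi(y^\infty)=1$ and $\hat\theta(y^\infty)=\theta$. This holds at every limit point, so $\chi\hat\theta\to\theta$. Now \eqref{center} gives $\bar e\to0$ and $\dot{\bar e}\to0$. Claim 1) follows because $\bar x$ lies in the convex hull of the agents. Claim 2) follows from $v_i-v_d=\dot\xi_i+\dot{\bar e}$.
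\end{proof}

In Step 2, the controller \eqref{class} and its order $k$ are arbitrary. Define
\[
J=\{1\}\cup\mathcal N_1,\qquad w=(z_1,x_1,v_1),\qquad o=\big(w,(e_j)_{j\in J}\big)\in\R^{k+4+2|J|}.
\]
The vector $o$ contains everything that agent 1 stores or senses. The next lemma shows that it nearly determines the state of the target when the formation is nearly rigid.

\begin{lemma}\label{view}
For every controller and every compact $\mathcal K\subset\Omega$, there is $L>0$ with the following property. Let two solutions of the closed-loop differential equations, with $\|\sigma\|,\|\sigma'\|\le1$, stay in $\mathcal K$ on $[T,T+1]$. If $\|\dot e\|,\|\dot e'\|\le\varepsilon$ on this interval and $J(T)=J'(T)$, then
\[
\|\sigma(T)-\sigma'(T)\|\le L\big(\|o(T)-o'(T)\|+\varepsilon\big).
\]
\end{lemma}

\begin{proof}
Substituting $x_d=x_1-e_1$ and $x_j=x_1-e_1+e_j$ in \eqref{agents} and \eqref{class} gives $\dot w=F(t,w,e)$. The map $F$ is Lipschitz on compact subsets of $\R^{k+4}\times\mathcal X$, uniformly in $t$. The pairs $(w,e)$ and $(w',e')$ lie in a compact set that depends only on $\mathcal K$.

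If $R<\infty$, fix $n$ points in the plane that are farther than $R+1$ from each other and from all possible values of the offsets. Obtain $e^\circ$ from $e(T)$ by replacing each $e_j(T)$, $j\notin J(T)$, with the $j$th of these points, and define $e'^\circ$ in the same way. If $R=\infty$, nothing is replaced. Agent 1 does not sense the replaced agents, so $F(t,\cdot,e(T))=F(t,\cdot,e^\circ)$, and likewise for $e'$. The points $e^\circ,e'^\circ$ lie in a fixed compact subset of $\mathcal X$, and $\|e^\circ-e'^\circ\|\le\|o(T)-o'(T)\|$.

On $[T,T+1]$, both $\|e(t)-e(T)\|$ and $\|e'(t)-e'(T)\|$ are at most $\varepsilon$. Hence
\[
\|\dot w-\dot w'\|\le L_1\big(\|w-w'\|+\|o(T)-o'(T)\|+2\varepsilon\big),
\]
where $L_1$ depends only on the controller and $\mathcal K$. By Gronwall's inequality, $\|w-w'\|$ is at most a constant times $\|o(T)-o'(T)\|+\varepsilon$ on this interval. The same holds for $\|x_d-x_d'\|$, because $x_d=x_1-e_1$. Inequality \eqref{PE} completes the proof.
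\end{proof}

\begin{lemma}\label{dimension}
Let a controller of order $k$ fence the target.
\begin{enumerate}
\item[(a)] Always, $k\ge q-2\nu-4$.
\item[(b)] If the offsets $e_i$ converge to constants that do not depend on $\theta$, then $k\ge q-4$.
\item[(c)] If the controller is time-invariant, then $k\ge\ell-4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x(0)$ and $v(0)$. Below, $0<\varepsilon<1$, and the constants in $O(\cdot)$ do not depend on $\varepsilon$ or $T$.

(a) Take compact sets $\mathcal K_1,\mathcal K_2,\dots\subset\Omega$ such that every compact subset of $\Omega$ lies in one of them. For each $j$, the set of $\theta$ whose solution stays in $\mathcal K_j$ is closed, by continuous dependence. These sets cover $B^q$ by Claim 3). So one of them, say $\Theta$, has Lebesgue measure $m_0>0$.

By Claim 2), the closed sets $\Theta_T=\{\theta\in\Theta:\|\dot e(t)\|\le\varepsilon\ \forall t\ge T\}$ increase to $\Theta$. Choose $T$ so that $\Theta_T$ has measure at least $m_0/2$. Classify its points by the set $J(T)$ and by the cell of an $\varepsilon$-grid that contains $o(T)$. By \eqref{nu}, there are $O(\varepsilon^{-k-4-2\nu})$ classes. Each has diameter $O(\varepsilon)$, by Lemma~\ref{view} and $\|\theta-\theta'\|=\|\sigma(T)-\sigma'(T)\|$. Thus $m_0=O(\varepsilon^{q-k-4-2\nu})$, and letting $\varepsilon\to0$ proves (a).

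(b) In the definition of $\Theta_T$, also require $e(t)$ to be within $\varepsilon$ of its limit for all $t\ge T$. Then only $O(\varepsilon^{-k-4})$ classes occur, and the same argument applies.

(c) Choose $\theta$ with a nonzero component in every eigenspace of $S^2$. The torus $G$ acts freely on its orbit $G\theta$, which is therefore a compact submanifold of dimension $\ell$. Choose $\tau$ so that $\sigma([0,\tau])$ is $\varepsilon$-dense in $G\theta$. Since $\exp(ST)$ is an isometry of $G\theta$, the same holds for every $\sigma([T,T+\tau])$.

Take $T$ so large that $\|\dot e\|\le\varepsilon/(1+\tau)$ after time $T$. Then $e$ varies by at most $\varepsilon$ on $[T,T+\tau]$. Classify the times $t$ in this interval by $J(t)$ and the grid cell of $w(t)$. There are $O(\varepsilon^{-k-4})$ classes. Time shifts of the solution solve the same differential equations, so Lemma~\ref{view} shows that $\sigma$ varies by $O(\varepsilon)$ on each class. Thus $G\theta$ is covered by $O(\varepsilon^{-k-4})$ balls of radius $O(\varepsilon)$, which forces $\ell\le k+4$.
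\end{proof}

Step 3 removes the term $2\nu$ for uniform fencing. The offsets have $2n$ coordinates, but we will see that $2n-3$ of them are used up by the ways in which the agents can wind around one another.

Let $D_n=[-1,1]\times(B^2)^{n-2}\subset\R^{2n-3}$. For a continuous map $\beta:D_n\to\mathcal F_n$, let $\varphi_{ij}:D_n\to\R$ be a continuous argument of $\beta_j-\beta_i$. It exists because $D_n$ is convex, and it is unique up to an additive constant.

\begin{lemma}\label{winding}
There is a compact set $K\subset\mathcal X$ with the following property. For every $H>0$, some continuous map $\beta:D_n\to K$ satisfies
\begin{equation}\label{far}
\max_{i<j}|\varphi_{ij}(a)-\varphi_{ij}(-a)|>H\qquad\forall a\in\partial D_n .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to find such a compact set $K_n$ in $\mathcal F_n$, since a dilation moves it into $\mathcal X$ and preserves arguments. We use induction on $n$. For $n=2$, take $K_2=\{(0,c):|c|=1\}$ and $\beta(a)=(0,\exp(\ii Ha))$.

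Given $K_n$, choose $\rho,A>0$ such that every $x\in K_n$ satisfies $|x_i-x_j|>3\rho$ for $i\ne j$ and $|x_i|+\rho<A/2$ for all $i$. Set
\[
K_{n+1}=\{(x,c):x\in K_n,\ |c|\le A,\ |c-x_i|\ge\rho\ \ \forall i\}.
\]
This compact set does not depend on $H$. Now fix $H$ and a map $\beta:D_n\to K_n$ satisfying \eqref{far}.

The pullback by $\beta$ of the bundle in Lemma~\ref{FNlem} is trivial, with contractible base and path-connected fiber. So its two sections $a\mapsto A$ and $a\mapsto\beta_1(a)+\rho$ are homotopic. This gives paths $c_0(a,s)$, $0\le s\le1$, continuous in $(a,s)$, that join $A$ to $\beta_1(a)+\rho$ and avoid all $\beta_i(a)$. Push these paths radially out of the disjoint discs $|c-\beta_i(a)|<\rho$, and radially into the disc $|c|\le A$. This preserves continuity and endpoints, and ensures that $(\beta(a),c_0(a,s))\in K_{n+1}$.

For $s\ge0$, define three routes for the new point:
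\[
c_1(a,s)=A\exp(\ii s),\quad c_2(a,s)=A\exp(-\ii s),\quad
c_3(a,s)=\begin{cases}c_0(a,s),&s\le1,\\ \beta_1(a)+\rho\exp(\ii(s-1)),&s\ge1.\end{cases}
\]
All three start at $A$ and satisfy $(\beta(a),c_m(a,s))\in K_{n+1}$. Let $\omega_m(a,s)\in\R^2$ be the pair of continuous arguments of $c_m-\beta_1$ and $c_m-\beta_2$ that take their principal values at $s=0$. The large circle surrounds both $\beta_1$ and $\beta_2$, and the small circle surrounds only $\beta_1$. The contribution of $c_0$ is bounded by compactness. Hence there is a constant $H_0$, independent of $a$ and $s$, such that
\[
\|\omega_m(a,s)-s\,d_m\|_\infty\le H_0,\qquad d_1=(1,1),\quad d_2=(-1,-1),\quad d_3=(1,0).
\]
For $m\ne m'$ and $s,s'\ge0$, a direct check gives $\|s\,d_m-s'd_{m'}\|_\infty\ge\frac12\max\{s,s'\}$.

Cut $B^2$ by three rays from the origin into closed sectors of angle $2\pi/3$, numbered $1,2,3$. Let $\lambda(b)$ be the distance from $b\in B^2$ to the union of the rays. Choose $N>4(H+2H_0)$. For $(a,b)\in D_{n+1}=D_n\times B^2$, keep the first $n$ points $\beta(a)$ and set
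\[
\beta_{n+1}(a,b)=c_m(a,N\lambda(b))\qquad\text{when $b$ lies in sector $m$}.
\]
The definitions agree on the rays, and so do the arguments $\omega_m(a,N\lambda(b))$. Thus both are continuous on $D_{n+1}$.

Let $(a,b)\in\partial D_{n+1}$. If $a\in\partial D_n$, then \eqref{far} holds by induction. Otherwise $|b|=1$, and $b$ and $-b$ lie in different sectors. Their angular distances to the rays add up to $\pi/3$, so $\max\{\lambda(b),\lambda(-b)\}\ge\sin(\pi/6)=\frac12$. Therefore one of $\varphi_{1,n+1}$ and $\varphi_{2,n+1}$ differs between $(a,b)$ and $(-a,-b)$ by at least $N/4-2H_0>H$.
\end{proof}

\begin{lemma}\label{late}
Let $K$ be as in Lemma~\ref{winding}, and let a controller have order $k\le q-8$. Suppose that all solutions with $x(0)\in K$, $v(0)=0$ and $\theta\in B^q$ stay in one compact set $\mathcal K\subset\Omega$. Then there is $\varepsilon_0>0$ such that, for every $T\ge0$, one of these solutions satisfies $\|\dot e(t)\|\ge\varepsilon_0$ at some $t\in[T,T+1]$.
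\end{lemma}

\begin{proof}
Take $L$ from Lemma~\ref{view}, put $\varepsilon_0=2/L$, and fix $T$. Along the solutions considered, velocities are bounded and distances exceed $r$. So there is $H>0$ such that the argument of each $e_j-e_i$ changes by at most $H/2$ during $[0,T]$. Take $\beta$ from Lemma~\ref{winding} for this $H$.

For $(a,\theta)\in D_n\times B^q$, consider the solution with $x(0)=\beta(a)$, $v(0)=0$ and $\sigma(0)=\theta$. Its offsets define a continuous map $e:D_n\times B^q\times[0,T]\to\mathcal F_n$. The domain is convex, so this map lifts to a continuous map $\tilde e$ into the universal cover $\R^{2n}$. Consider
\[
(a,\theta)\longmapsto\big(\tilde e(a,\theta,T),\,w(a,\theta,T)\big)\in\R^{2n+k+4}.
\]
The boundary of $D_n\times B^q$ has dimension $2n+q-4\ge2n+k+4$. By Lemma~\ref{BU}, the map takes the same value at two boundary points $(a,\theta)$ and $(-a,-\theta)$.

On the universal cover, the argument of $e_j-e_i$ has a continuous single-valued branch. At time $T$, this branch takes the same value on the two lifted solutions. At time $0$, we have $e_j-e_i=\beta_j-\beta_i$ for every target, so its values there are $\varphi_{ij}(a)$ and $\varphi_{ij}(-a)$, up to a common constant. Consequently $|\varphi_{ij}(a)-\varphi_{ij}(-a)|\le H$ for all $i<j$. By \eqref{far}, $a\notin\partial D_n$, and hence $\|\theta\|=1$.

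The two solutions thus have the same $e(T)$ and $w(T)$, and so the same $J(T)$ and $o(T)$. Their target states are at distance $2$. Let $\varepsilon$ be the largest value of $\|\dot e\|$ on $[T,T+1]$ along either solution. Lemma~\ref{view} gives $2\le L\varepsilon$, that is, $\varepsilon\ge\varepsilon_0$.
\end{proof}

A standard observer with a decaying gain nearly attains this bound.

\begin{lemma}\label{uniform}
For all $n\ge2$ and $R>r$, some controller of order $q-\rank C$ fences uniformly.
\end{lemma}

\begin{proof}
Let each agent run the same reduced-order observer \cite{Luen}, of order $q-\rank C$, driven by $x_d$. The estimate $\hat\sigma$ is common to all agents, and $\hat\sigma-\sigma$ decays exponentially, uniformly for $\theta\in B^q$. Set
\[
u_i=-v_i+C(S^2+S)\hat\sigma+\frac{x_d-x_i+\eta_i}{1+t}.
\]
With $d=C(S^2+S)(\hat\sigma-\sigma)$, the closed loop is
\[
\ddot\xi+\dot\xi+\frac{\xi-\eta}{1+t}=0,\qquad
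\ddot{\bar e}+\dot{\bar e}+\frac{\bar e}{1+t}=d .
\]
Differentiation gives
\begin{align*}
\tfrac{d}{dt}\big[\tfrac{1+t}2\|\dot\xi\|^2+\tfrac12\|\xi\|^2+U(\xi)\big]&=-(t+\tfrac12)\|\dot\xi\|^2\le0,\\
\tfrac{d}{dt}\big[\tfrac{1+t}2\|\dot{\bar e}\|^2+\tfrac12\|\bar e\|^2\big]&=-(t+\tfrac12)\|\dot{\bar e}\|^2+(1+t)\dot{\bar e}\T d\le\tfrac{1+t}2\|d\|^2,\\
\tfrac{d}{dt}\big[(1+t)(\bar e+\dot{\bar e})-\bar e\big]&=(1+t)d .
\end{align*}
All three brackets are therefore bounded, uniformly on compact sets of initial states. This gives a common compact set in Claim 3). It also shows that $\dot\xi$, $\dot{\bar e}$ and $\bar e$ are uniformly $O((1+t)^{-1/2})$, which proves Claims 1) and 2) uniformly.
\end{proof}

The three steps now combine into the main result.

\begin{theorem}\label{main}
Consider $n\ge2$ agents \eqref{agents}, the target \eqref{target} and the controller class \eqref{class}, with fencing as in Definition~\ref{def1}. For every $R\in(r,\infty]$,
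\[
k_{\rm f}\ge q-2\nu-4,\qquad k_{\rm ti}\ge\max\{\ell,\,q-2\nu\}-4,\qquad q-7\le k_{\rm u}\le q-\rank C .
\]
If $R>(n-1)r$, then moreover
\[
q-2n-4\le k_{\rm f}\le(q-2n+2)_+,\qquad k_{\rm ti}\le\ell+1+(q-2n+2)_+ .
\]
In particular, if $R>(n-1)r$ and $n\ge q/2+1$, then $k_{\rm f}=0$ and $\ell-4\le k_{\rm ti}\le\ell+1$.
\end{theorem}

\begin{proof}
The lower bounds on $k_{\rm f}$ and $k_{\rm ti}$ follow from Lemma~\ref{dimension} and $\nu\le n$. A uniformly fencing controller of order at most $q-8$ would contradict Lemma~\ref{late}, because $\dot e_i=v_i-v_d$. The upper bound on $k_{\rm u}$ is Lemma~\ref{uniform}, and the upper bound on $k_{\rm f}$ follows from Lemmas~\ref{wellposed} and~\ref{upper}.

It remains to remove the clock from \eqref{ctrl}. The cylinder $\mathbb S^1\times\R$ embeds smoothly in $\R^2$. By induction, $(\mathbb S^1)^\ell\times\R$ embeds in $\R^{\ell+1}$. Hence $G$ embeds in $\R^{\ell+1}$, and we may send its identity to $0$. Extend the vector field $\Gamma\mapsto S\Gamma$ on $G$, and the matrix entries of $\Gamma\in G$, smoothly to $\R^{\ell+1}$. This gives a time-invariant system of order $\ell+1$ whose solution from $0$ is bounded and has output $\exp(St)$. Adding a copy to each agent and substituting its output in \eqref{pieces} leaves the motion unchanged.
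\end{proof}

\begin{remark}
The proofs of the lower bounds do not use Claim 1) or the fact that the agents run identical laws. They therefore apply to labeled agents as well. By Lemma~\ref{dimension}(b), any design with prescribed offsets needs at least $q-4$ states. The freedom of the final formation is thus essential to the saving in Theorem~\ref{main}.
\end{remark}

\begin{remark}
By \eqref{center} and \eqref{Vdot}, the controller \eqref{ctrl} satisfies the boundedness hypothesis of Lemma~\ref{late}. Suppose its order is at most $q-8$. Then every solution fences the target, yet velocity errors of a fixed size occur arbitrarily late among the solutions starting at rest in $K$. No choice of gains satisfying C2 removes this behavior.
\end{remark}

\section{Numerical Examples}

The values in this section are computed from the formulas above, and no simulation is reported.

First take the parameters of \cite{HZS}: $n=4$, $r=2$, $R=10$ and $\ddot x_d=-0.1x_d$, with any known amplitude bound. Here $q=4\le2n-2$ and $R>(n-1)r$. So, given a common clock, the four controller states can all be removed. Three agents already suffice, and for them the decoder has a simple form. Let $a_0+a_1s+a_2s^2$ be the polynomial that takes the value $(\xi_i-\eta_i)^*$ at $s=\xi_i$ for $i=1,2,3$, where $*$ denotes complex conjugation. Then
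\[
\hat\theta=\frac1\delta\Big(\frac{a_1^*}{2},\ \frac{a_2^*}{3}\Big)\in\C^2=\R^4 .
\]

Next let each coordinate of the target be a combination of sinusoids at the same $25$ distinct frequencies. Then $q=100$ and $\rank C=2$, and a linear internal model has $100$ states per agent. Table~\ref{tab} lists the bounds on the least order.

\begin{table}[ht]
\centering
\begin{tabular}{llc}
\hline
Requirement & Team & Least order\\
\hline
Fencing with prescribed offsets & any $n$, any $R$ & at least $96$\\
Fencing & any $n$, $R=2r$ & at least $46$\\
Fencing & $n=26$, $R>25r$ & $44$ to $50$\\
Fencing & $n=51$, $R>50r$ & $0$\\
Time-invariant, periodic target ($\ell=1$) & $n=51$, $R>50r$ & at most $2$\\
Time-invariant, independent frequencies ($\ell=25$) & $n=51$, $R>50r$ & $21$ to $26$\\
Uniform fencing & any $n$, any $R$ & $93$ to $98$\\
\hline
\end{tabular}
\caption{Controller states per agent for a target of order $q=100$.}\label{tab}
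\end{table}

\section{Conclusion}

We have bounded the order of Lipschitz label-free fencing controllers for planar targets of known model and bounded amplitude. With a common clock and a sensing range exceeding $(n-1)r$, the formation can replace up to $2n-2$ states in every agent, and no design saves more than $2n+4$. If convergence must be uniform on compact sets of initial states, no design saves more than seven. The exact additive constants remain open, as do the least order of non-uniform fencing for shorter sensing ranges and the corresponding questions for unbounded targets and three dimensions.

\end{document}
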